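\documentclass[11pt, letterpaper]{amsart}
\usepackage{amsmath, amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\pair}[2]{\langle #1, #2\rangle}
\newcommand{\define}[1]{\textbf{#1}}
\newcommand{\step}[1]{\medskip\noindent\textit{\underline{#1:}}}
\DeclareMathOperator{\spn}{span}

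\begin{document}

\title{Stochastic differential duals beyond homotheticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The dual problem of Matoussi and Xing evaluates a state price density by one backward equation, provided that the stochastic differential utility is homothetic. This paper determines the utilities whose dual is computed, on every filtered probability space, by finitely many forward and backward equations solved one after another. Preferences are real analytic, state prices are uniformly close to those supporting a deterministic plan which satisfies a Jacobi condition, and the generators of the equations do not involve martingale integrands. Exactly three families arise: aggregators with a developable graph, aggregators which become developable in the units of a HARA certainty equivalent matching the bequest, and a Riccati family. No more than three backward equations are ever needed. One backward equation on its own suffices only for time-additive and homothetic utility. For two classes containing non-homothetic utilities, the restriction to nearby prices is removed. One of them adds necessities to Epstein-Zin utility with risk aversion and EIS above one. For these classes, optimal consumption exists and there is no duality gap in incomplete semimartingale markets with no unbounded profit with bounded risk, when the interest rate is bounded from below and wealth exceeds a subsistence level.
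\end{abstract}


\maketitle

\section{Introduction}\label{sec:intro}

For time-additive utility, the martingale method of \cite{CH} solves a consumption and investment problem by evaluating the conjugate of the felicity along the state price density and taking one expectation. In an incomplete market this expectation is then minimized over state price densities, cf. \cite{KLSX} and \cite{KS}. No functional form is needed. The stochastic differential utility of \cite{DE}, a continuous-time version of the preferences of \cite{EZ}, separates risk aversion from the elasticity of intertemporal substitution (EIS), but it lacks this simplicity. Even in a complete market, its first order conditions form a coupled forward-backward system, cf. \cite{DSk}, \cite{DGS}, \cite{SS99}, and \cite{EPQ}.

This system is known to uncouple for scale invariant and for translation invariant preferences, cf. \cite{SS03, SS05}. On the dual side, \cite{MX} used the variational representation of \cite{DUW} to introduce the \emph{stochastic differential dual}, a single backward equation driven by the state price density. It has since been applied to stability by \cite{MM} and to unbounded non-Markovian markets by \cite{FTZ}. The construction starts from a general aggregator, but its last step requires homotheticity. For general aggregators, in a forward setting, \cite{BMZ} describe the conjugate by a stochastic partial differential equation. It is natural to ask whether homotheticity is needed, and whether more equations could take its place.

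This paper answers both questions for real analytic preferences. We consider \emph{cascades}: finite lists of forward and backward equations, each of which may use the state price density and the solutions of the earlier equations. The generators do not involve martingale integrands, and the same cascade must work on every filtered probability space. We only ask that it return the dual value for state prices uniformly close to those supporting one deterministic plan, at which a Jacobi condition holds. The horizon is otherwise arbitrary.

We prove that a cascade exists for exactly three families of utilities. In the first, the graph of the aggregator is a \emph{developable surface}, that is, $f_{cc}f_{uu}=f_{cu}^2$. The dual is then one expectation along a forward equation, and the bequest utility is arbitrary. In the second, the aggregator is developable once utility is measured by the certainty equivalent of a function with hyperbolic absolute risk aversion (HARA), which equals the bequest utility at the terminal time. This family contains the scale and translation invariant specifications, but it depends on two arbitrary functions where they depend on one. The third is a parametric family whose dual is a Riccati system. Among Epstein-Zin aggregators with risk aversion $\gamma$ and EIS $\psi$, it singles out the curve $\psi+1/\gamma=2$. Consequently, if finitely many backward equations suffice, then three do. A single backward equation with no other equation, as in \cite{MX}, suffices only for time-additive and homothetic utility.

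The new families lead to solvable portfolio problems. We select two classes from the first two families and treat them without analyticity and without restricting prices to a neighborhood. In incomplete semimartingale markets with no unbounded profit with bounded risk and an interest rate bounded from below, and for wealth above a subsistence level, we construct an optimal plan and show that there is no duality gap. One class combines Epstein-Zin utility, with $\gamma,\psi>1$, and a separate felicity for necessities. It is a recursive counterpart of the distinction between necessities and luxuries in \cite{WY}.

The proof of the classification has two parts. On an event tree, a cascade learns about the branching probabilities only through finitely many adaptively chosen linear functionals. An adversary argument, in the spirit of the communication bounds of \cite{Abelson} and \cite{LT}, shows that either the aggregator is developable or the dual value functions of all trees span a finite-dimensional space. This space is invariant under a nonlinear Hamilton-Jacobi equation, and a dimension count identifies it. The second part has well known relatives: the invariant subspaces of \cite{GS}, the finite-dimensional realizations of \cite{FT}, and the rank three theorem of \cite{G81}. Our second and third families are dynamic analogues of the polar form of \cite{G61} and of the quadratic expenditure system of \cite{HPW}. For the static relation between direct and indirect separability, see \cite{BPR}.

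Section \ref{sec:dual} defines the dual value and cascades. Section \ref{sec:main} states the classification, followed by the results on incomplete markets. The appendix contains the proofs.

\section{Dual problem}\label{sec:dual}

\subsection{General setting}

Fix a horizon $T>0$. Filtrations satisfy the usual conditions, $\mathcal{F}_0$ is trivial, processes are optional, and $\E_t=\E[\,\cdot\,|\mathcal{F}_t]$. A consumption plan $c$ consists of a rate $c_t$ for $t<T$ and a bequest $c_T$. We write
\[
 \pair{D}{c}:=\E\Big[\int_0^T D_tc_t\,dt+D_Tc_T\Big],\qquad \|c\|:=\operatorname*{ess\,sup}\ \sup_{t\le T}|c_t|.
\]
Given an \define{aggregator} $f$ and a bequest utility $\sU$, the \define{stochastic differential utility} of $c$ solves
\begin{equation}\label{eq:sdu}
 U^c_t=\E_t\Big[\sU(c_T)+\int_t^T f(s,c_s,U^c_s)\,ds\Big].
\end{equation}
Until Section \ref{sec:incomplete} we work near a reference plan.

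\begin{ass}\label{ass:analytic}
There is a positive deterministic plan $\bar c$, with deterministic utility $\bar U$, whose restriction to $[0,T)$ extends to a real analytic function on $[0,T]$. Near the closure of $\{(t,\bar c_t,\bar U_t):t<T\}$, the function $f$ is real analytic and $f_c>0>f_{cc}$. Near $\bar c_T$, the function $\sU$ is real analytic and $\sU'>0>\sU''$.
\end{ass}

For $c$ uniformly close to $\bar c$, $U^c$ is the unique solution of \eqref{eq:sdu} close to $\bar U$. The utility gradient $\bar D$ of the reference plan is given by
\[
 \bar\lambda_t:=\exp\Big(\int_0^t f_u(s,\bar c_s,\bar U_s)\,ds\Big),\qquad \bar D_t:=\bar\lambda_tf_c(t,\bar c_t,\bar U_t)\ \ (t<T),\qquad \bar D_T:=\bar\lambda_T\sU'(\bar c_T).
\]
Maximizing over a neighborhood of the reference consumption, define
\begin{equation}\label{eq:gH}
\begin{aligned}
 g(t,y,u)&:=\max_c\,(f(t,c,u)-yc), &\quad H(t,d,\lambda,u)&:=\lambda\, g(t,d/\lambda,u),\\
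 \sV(y)&:=\max_c\,(\sU(c)-yc), & \sH(d,\lambda)&:=\lambda\,\sV(d/\lambda).
\end{aligned}
\end{equation}
These functions are analytic. With $c$ denoting the maximizer,
\begin{equation}\label{eq:env}
 H_\lambda=f,\qquad H_u=\lambda f_u,\qquad H_d=-c,\qquad g_{uu}=f_{uu}-f_{cu}^2/f_{cc}.
\end{equation}
Identities between such functions are understood on a thin tube around the reference values. When $\bar D_t$ is an argument of $H$, its value at $t=T$ means the left limit.

\begin{ass}[Jacobi condition]\label{ass:jacobi}
The following equation, with coefficients evaluated at $(t,\bar D_t,\bar\lambda_t,\bar U_t)$, has a solution on $[0,T]$:
\begin{equation}\label{eq:jacobi}
 \sigma'+H_{\lambda\lambda}+2H_{\lambda u}\sigma+H_{uu}\sigma^2=0,\qquad \sigma_T=\sH_{\lambda\lambda}(\bar D_T,\bar\lambda_T).
\end{equation}
\end{ass}

This is the usual second order condition at $\bar c$. Since $H_{\lambda\lambda}>0$ and $\sH_{\lambda\lambda}>0$, the solution is positive. The condition holds when $f$ is jointly concave in $(c,u)$, and for short horizons. For Epstein-Zin utility with bequest $c^{1-\gamma}/(1-\gamma)$ it holds for every horizon, with $\sigma=(1-\gamma)\bar U/(\gamma\bar\lambda)$.

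\begin{lem}\label{lem:local}
Let Assumptions \ref{ass:analytic} and \ref{ass:jacobi} hold. There are $r_0,\varepsilon_0>0$, independent of the probability space, with the following properties. The map $c\mapsto U^c_0$ is concave on $\{\|c-\bar c\|\le r_0\}$. If $\|D/\bar D-1\|<\varepsilon_0$, the \define{dual value}
\begin{equation}\label{eq:V}
 V^D:=\max_{\|c-\bar c\|\le r_0}\big(U^c_0-\pair{D}{c}\big)
\end{equation}
is attained at the interior point
\begin{equation}\label{eq:copt}
 c_t=-g_y(t,D_t/\Lambda_t,U_t)\quad (t<T),\qquad c_T=-\sV'(D_T/\Lambda_T),
\end{equation}
where $(\Lambda,U)$ is the unique solution near $(\bar\lambda,\bar U)$ of
\begin{equation}\label{eq:FB}
\begin{split}
 \Lambda_t&=1+\int_0^tH_u(s,D_s,\Lambda_s,U_s)\,ds,\\
 U_t&=\E_t\Big[\sH_\lambda(D_T,\Lambda_T)+\int_t^TH_\lambda(s,D_s,\Lambda_s,U_s)\,ds\Big].
\end{split}
\end{equation}
\end{lem}

If $U_0$ is concave on a larger convex set of bounded plans, the constraint in \eqref{eq:V} can be dropped, because the maximizer is interior. The Lagrange multiplier of the budget constraint has been absorbed into $D$.

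\subsection{Cascades}

Each equation in \eqref{eq:FB} needs the solution of the other. We ask when this coupling can be removed.

\begin{defn}\label{def:cascade}
A \define{cascade} is a finite list of equations for vector-valued processes $\xi^1,\dots,\xi^J$, called blocks. With $\xi^{<j}=(\xi^1,\dots,\xi^{j-1})$, block $j$ is either forward or backward:
\begin{align*}
 \xi^j_t&=h^j(\xi^{<j}_0)+\int_0^tG^j(s,D_s,\xi^{<j}_s,\xi^j_s)\,ds,\quad\text{or}\\
 \xi^j_t&=\E_t\Big[h^j(D_T,\xi^{<j}_T)+\int_t^TG^j(s,D_s,\xi^{<j}_s,\xi^j_s)\,ds\Big].
\end{align*}
The deterministic Borel functions $h^j$ and $G^j$ are bounded on bounded sets, and $G^j$ is Lipschitz in its last argument on bounded sets. The \define{number of backward equations} is the total dimension of the backward blocks.

The cascade \define{computes the dual} if there are $\varepsilon\in(0,\varepsilon_0]$ and a function $h$ with the following property. On every filtered probability space, and for every $D$ with $\|D/\bar D-1\|<\varepsilon$, it has a bounded solution and $V^D=h(\xi^1_0,\dots,\xi^J_0)$.
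\end{defn}

Bounded solutions are unique by Gronwall's inequality. The stochastic differential dual of \cite{MX} is a cascade with a single scalar backward block.

\section{Main results}\label{sec:main}

\subsection{Classification}\label{sec:class}

Call an aggregator \define{developable} if $f_{cc}f_{uu}=f_{cu}^2$. By \eqref{eq:env}, this means that
\begin{equation}\label{eq:dev}
 g(t,y,u)=a(t,y)+b(t,y)\,u
\end{equation}
for some functions $a$ and $b$. Time-additive utility is the case where $b$ depends only on $t$. We write $\vartheta:=\lambda\partial_\lambda$.

\begin{defn}\label{def:families}
We consider three families of pairs $(f,\sU)$.
\begin{enumerate}
\item[(I)] \define{Developable family.} The aggregator $f$ is developable, and $\sU$ is arbitrary.

\item[(II)] \define{Gorman family.} There is a function $\phi(t,v)$, analytic near the graph of a continuous function $\bar v$ on $[0,T]$ with $\phi(t,\bar v_t)=\bar U_t$ and $\bar v_T=\bar c_T$, with the following properties: $\phi_v>0>\phi_{vv}$, the risk tolerance $-\phi_v/\phi_{vv}$ is affine in $v$, $\phi(T,\cdot)=\sU$, and
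\begin{equation}\label{eq:fhat}
 \hat f(t,c,v):=\frac{f(t,c,\phi(t,v))+\phi_t(t,v)}{\phi_v(t,v)}
\end{equation}
is developable.

\item[(III)] \define{Riccati family.} There are analytic functions $k,\beta$ on $[0,T]$ and $\chi$ on $[0,T]\times(0,\infty)$ with
\[
 (\vartheta+1-k(t))(\vartheta+1-2k(t))\,\chi_\lambda=\beta(t),\qquad \chi(T,\lambda)=\lambda\sV(1/\lambda),
\]
and a polynomial $Q(t,\cdot,\cdot)$ of total degree at most two, with analytic coefficients, such that
\begin{equation}\label{eq:III}
 \lambda\,g(t,1/\lambda,\chi_\lambda+z\mu_\lambda)+\chi_t+z\mu_t=Q(t,\mu,z).
\end{equation}
Here $\mu(t,\lambda):=(\lambda^{k(t)}-1)/k(t)$, read as $\log\lambda$ when $k(t)=0$.
\end{enumerate}
A pair in (II) is \define{homothetic} if $\phi$ can be chosen so that $-v\phi_{vv}/\phi_v$ is a positive function of $t$ alone and $\hat f$ is homogeneous of degree one in $(c,v)$.
\end{defn}

The function $\hat f$ is the aggregator in certainty equivalent units. The utilities of \cite{MX} are homothetic with $\phi=v^{1-\gamma}/(1-\gamma)$. Translation invariant utilities have exponential $\phi$ and an $\hat f$ which depends on $c-v$. For constant $k\neq0$ and $\beta=0$, family (III) reads
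\begin{equation}\label{eq:IIIexplicit}
\begin{split}
 &g=q_0y+q_1y^{1-k}+q_2y^{1-2k}+(q_3y^k+q_4)u+q_5y^{2k-1}u^2,\\
 &\sV\in\spn\{y,y^{1-k},y^{1-2k}\},
\end{split}
\end{equation}
where the $q_i$ may depend on time.

\begin{thm}\label{thm:class}
Let Assumptions \ref{ass:analytic} and \ref{ass:jacobi} hold. The following statements are equivalent:
\begin{enumerate}
\item[(i)] some cascade computes the dual;
\item[(ii)] some cascade computes the dual on all finite probability spaces;
\item[(iii)] $(f,\sU)$ belongs to one of the families \textup{(I)}, \textup{(II)}, \textup{(III)}.
\end{enumerate}
Two backward equations suffice in \textup{(II)}, and three in \textup{(III)}. In \textup{(I)}, with $a$ and $b$ from \eqref{eq:dev},
\begin{equation}\label{eq:dualI}
\begin{split}
 &V^D=\E\Big[\int_0^T\Lambda_t\,a(t,D_t/\Lambda_t)\,dt+\Lambda_T\sV(D_T/\Lambda_T)\Big],\\
 &\Lambda'_t=\Lambda_t\,b(t,D_t/\Lambda_t),\qquad \Lambda_0=1.
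\end{split}
\end{equation}
In each family, one further equation produces the solution of \eqref{eq:FB}, and hence the optimal plan.
\end{thm}

The next result gives the exact scope of a one-equation dual.

\begin{cor}\label{cor:one}
Let Assumptions \ref{ass:analytic} and \ref{ass:jacobi} hold. A cascade consisting of a single scalar backward equation computes the dual if and only if the utility is time-additive or homothetic.
\end{cor}

\begin{rem}
Theorem \ref{thm:class} concerns exact formulas which are valid across markets. It does not exclude approximations, reductions tailored to one market, or equations in a Brownian filtration whose generators depend on the martingale integrand.
\end{rem}

\begin{exa}[Epstein-Zin aggregator with other bequests]
Let $\gamma,\psi>1$, $\delta>0$, and $\theta=\frac{1-\gamma}{1-1/\psi}$. The Epstein-Zin aggregator has
\[
 g(y,u)=\frac{\delta^\psi}{\psi-1}\,y^{1-\psi}\,((1-\gamma)u)^{\frac{1-\gamma\psi}{1-\gamma}}-\delta\theta u,
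\]
so it is not developable. Take any reference plan satisfying our assumptions. In (II) and (III), $\sV'(y)$ is a polynomial of degree at most two in a power of $y$ or in $\log y$. Hence no cascade exists when $-\sV'(y)=y^{-1/\gamma}+y^{-3/\gamma}$.

If $\psi+1/\gamma=2$, then $g$ has the form \eqref{eq:IIIexplicit} with $k=1/(2\gamma)$. The bequest with $\sV(y)=\frac{\gamma}{1-\gamma}y^{1-1/\gamma}-y^{1-1/(2\gamma)}$ then gives a pair in (III). This pair is in neither (I) nor (II), because the bequest is not HARA.
\end{exa}

\subsection{Incomplete markets}\label{sec:incomplete}

We now drop Assumptions \ref{ass:analytic} and \ref{ass:jacobi} and consider two global specifications modeled on (I) and (II). Let $a,b\in C^1(0,\infty)$, where $a$ is convex and nonincreasing with $a(0+)=0$. Put
\begin{equation}\label{eq:fab}
 \hat f(c,v):=\inf_{y>0}\big(a(y)+b(y)v+yc\big).
\end{equation}
\begin{itemize}
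\item \define{Class A.} The function $b$ is bounded, concave and nondecreasing, $a'(\infty)=0$, and $f(c,u)=\hat f(c,u)$ for $u<0$. The bequest utility is $C^1$, increasing and strictly concave, with $\sU'(0+)=\infty$ and $\sU(\infty)=0$.
\item \define{Class B.} The function $b$ is convex, nonincreasing and bounded from below. For some $\gamma>1$, $\sU(c)=c^{1-\gamma}/(1-\gamma)$ and $f(c,\sU(v))=v^{-\gamma}\hat f(c,v)$ for $v>0$.
\end{itemize}
For $c\ge0$, consider the solutions $U$ of \eqref{eq:sdu} of class (D) with $U<0$, $U_-<0$, and $\E\int_0^T|f(c_t,U_t)|\,dt<\infty$. Let $U^c_0$ be the supremum of their initial values, with $\sup\emptyset=-\infty$. In Class A there is at most one solution, since $f$ is Lipschitz in $u$.

The market is described by its state price densities.

\begin{ass}\label{ass:market}
$\cD$ is a nonempty convex set of positive processes. There is a constant $L$ such that $\pair{D}{1}\le L$ and $\E_t[D_T]\le LD_t$ for all $D\in\cD$ and $t\le T$. The budget set for initial wealth $w$ is
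\[
 \cC(w):=\{c\ge0:\pair{D}{c}\le w\text{ for all }D\in\cD\}.
\]
\end{ass}

Consider a semimartingale market with no unbounded profit with bounded risk and a bank account $S^0=\exp(\int_0^\cdot r_t\,dt)$, where $r$ is bounded from below. Let $\cD$ consist of the processes $Z/S^0$, where $Z$ is a strictly positive local martingale deflator with $Z_0=1$. By \cite{CCFM}, a plan can be financed from $w$ with nonnegative wealth if and only if it lies in $\cC(w)$. The two bounds follow from the supermartingale property of $Z$. Thus every such market satisfies Assumption \ref{ass:market}.

Let $\cY$ be the convex cone of processes $Y$ with $Y_T>0$, $\pair{Y}{1}<\infty$, and $\E_t[Y_T]\le LY_t$ almost everywhere. For $Y\in\cY$ we define a value $V^Y$ and a plan $c^Y$.

In Class A, solve $\Lambda'=\Lambda\,b(Y/\Lambda)$ with $\Lambda_0=1$, and put $y_t:=Y_t/\Lambda_t$. Define $V^Y$ by \eqref{eq:dualI} with $D=Y$. Set
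\begin{equation}\label{eq:cA}
\begin{split}
 &c^Y_T:=-\sV'(y_T),\qquad c^Y_t:=-a'(y_t)-b'(y_t)U_t\quad(t<T),\\
 &U_t=\E_t\Big[\sU(c^Y_T)+\int_t^T\big(a(y_s)-y_sa'(y_s)+(b(y_s)-y_sb'(y_s))U_s\big)\,ds\Big].
\end{split}
\end{equation}

In Class B, put $\alpha:=1-1/\gamma$. Let $K$ be the positive solution of class (D) of
\begin{equation}\label{eq:K}
 K_t=\E_t\Big[Y_T^\alpha-\alpha\int_t^TK_s\,b(y_s)\,ds\Big],\qquad\text{where } A:=K^{1/\alpha},\quad y_t:=Y_t/A_t.
\end{equation}
Define
\begin{equation}\label{eq:VB}
 B^Y_t:=\E_t\Big[\int_t^TA_s\,a(y_s)\,ds\Big],\qquad V^Y:=\tfrac{\gamma}{1-\gamma}K_0+B^Y_0.
\end{equation}
The plan is obtained from a linear forward equation:
\begin{equation}\label{eq:cB}
\begin{split}
 &\zeta'_t=\big(y_tb'(y_t)-\alpha b(y_t)\big)\zeta_t-A_t^{1/\gamma}\big(a(y_t)-y_ta'(y_t)\big),\qquad \zeta_0=1,\\
 &v:=\zeta A^{-1/\gamma},\qquad c^Y_t:=-a'(y_t)-b'(y_t)v_t\quad(t<T),\qquad c^Y_T:=v_T.
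\end{split}
\end{equation}

\begin{prop}\label{prop:conj}
In Classes A and B, these processes are well defined for each $Y\in\cY$, and
\[
 V^Y=U_0^{c^Y}-\pair{Y}{c^Y}=\max_{c\ge0}\big(U^c_0-\pair{Y}{c}\big).
\]
\end{prop}

Define the \define{subsistence wealth} by $\underline w:=0$ in Class A and by $\underline w:=\sup_{D\in\cD}(-B^D_0)$ in Class B.

\begin{thm}\label{thm:incomplete}
Let the utility belong to Class A or Class B, and let Assumption \ref{ass:market} hold. Then $\underline w<\infty$, and for every $w>\underline w$,
\begin{equation}\label{eq:nogap}
 \max_{c\in\cC(w)}U^c_0=\inf_{y>0}\ \inf_{D\in\cD}\big(V^{yD}+wy\big).
\end{equation}
There is a minimizing sequence $(y_n,D^n)$ such that $y_n\to y^*>0$ and $y_nD^n\to Y^*\in\cY$ almost everywhere, and the plan $c^{Y^*}$ attains the maximum.

In Class A, $c^{Y^*}$ is also optimal for wealth $w$ in the complete market with state price density $Y^*/y^*$, which is therefore a least favorable completion. In Class B, the primal value is $-\infty$ for $w<\underline w$.
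\end{thm}

In Class B we do not claim that the infimum is attained. Subsistence acts as a liability, and a minimizing sequence may lose mass, as it does with random endowment in \cite{CSW}.

\begin{exa}[Epstein-Zin utility with necessities]
Let $\gamma,\psi>1$, and take
\[
 b(y)=\frac{\delta^\psi y^{1-\psi}-\delta\psi}{\psi-1},\qquad a(y)=-2\sqrt y.
\]
This utility is in Class B, and
\[
 \hat f(c,v)=\max_{c_1+c_2=c}\Big\{\delta v\,\frac{(c_1/v)^{1-1/\psi}-1}{1-1/\psi}-\frac1{c_2}\Big\}.
\]
Spending is divided between luxuries $c_1$, valued as in Epstein-Zin utility, and necessities $c_2$. Equation \eqref{eq:K} is, up to a constant factor, the stochastic differential dual of \cite{MX}. Necessities add only the expectation in \eqref{eq:VB}. In a complete market with density $D$, compute $A$ and $B$ from $Y=D$. Optimal consumption as a function of current wealth $\mathcal W$ is then
\[
 c_t=\delta^\psi\Big(\frac{A_t}{D_t}\Big)^{\psi-1}\Big(\mathcal W_t+\frac{B_t}{D_t}\Big)+\Big(\frac{A_t}{D_t}\Big)^{1/2}.
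\]
\end{exa}

\appendix
\section{Proofs}

Assumptions \ref{ass:analytic} and \ref{ass:jacobi} are in force up to and including the proof of Corollary \ref{cor:one}. We say that \eqref{eq:FB} is \emph{started at} $(t,\lambda)$ if it is posed on $[t,T]$ with $\Lambda_t=\lambda$. Here $\mathcal F_t$ need not be trivial.

\begin{lem}\label{lem:FB}
There are $0<r\le R$ and $C\ge1$, independent of $t$ and of the probability space, with the following properties. The functions $H$ and $\sH$ extend holomorphically to distance $2R$ from the reference values. If $\lambda\in\mathbb C$, $|\lambda-\bar\lambda_t|<r$, and $\|D-\bar D\|<r$, then \eqref{eq:FB} started at $(t,\lambda)$ has a unique solution within distance $R$ of $(\bar\lambda,\bar U)$. This solution is holomorphic in $\lambda$, real for real $\lambda$, and within distance $C(|\lambda-\bar\lambda_t|+\|D-\bar D\|)$ of $(\bar\lambda,\bar U)$.
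\end{lem}

\begin{proof}
Linearize at the reference and add bounded inhomogeneous terms $j^1,j^2,j^3$:
\begin{align*}
 l_s&=l_t+\int_t^s(H_{u\lambda}l+H_{uu}z+j^1)\,d\tau,\\
 z_s&=\E_s\Big[\sigma_Tl_T+j^3+\int_s^T(H_{\lambda\lambda}l+H_{\lambda u}z+j^2)\,d\tau\Big].
\end{align*}
By \eqref{eq:jacobi}, the substitution $\tilde z=z-\sigma l$ turns the second equation into
\[
 \tilde z_s=\E_s\Big[j^3+\int_s^T\big((H_{\lambda u}+\sigma H_{uu})\tilde z+j^2+\sigma j^1\big)\,d\tau\Big].
\]
Solve for $\tilde z$ and then for $l$. The linear system thus has a unique bounded solution, whose norm is at most a fixed multiple of $|l_t|+\sum_i\|j^i\|$.

System \eqref{eq:FB} is this linear system with the Taylor remainders as $j^1,j^2,j^3$. On the ball of radius $R$ they have Lipschitz constant $O(R+r)$, and at its center they are $O(\|D-\bar D\|)$. For small $R$ and then small $r$, we obtain a contraction of the ball. The estimate follows, and the fixed point is a uniform limit of iterates which are holomorphic in $\lambda$.
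\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
By the implicit function theorem, $c\mapsto U^c$ is smooth near $\bar c$ in the norm $\|\cdot\|$. Its derivative $\eta$ in a direction $h$ solves
$\eta_t=\E_t[\sU'h_T+\int_t^T(f_ch+f_u\eta)\,ds]$. With $\Lambda=\exp(\int_0^\cdot f_u\,ds)$, the first and second derivatives of $U^c_0$ are
\begin{align}
 &\E\Big[\int_0^T\Lambda f_ch\,dt+\Lambda_T\sU'h_T\Big],\label{eq:grad}\\
 &\E\Big[\int_0^T\Lambda(f_{cc}h^2+2f_{cu}h\eta+f_{uu}\eta^2)\,dt+\Lambda_T\sU''h_T^2\Big].\label{eq:hess}
\end{align}

At $\bar c$, put $P_0=\bar\lambda_T\sU''$ and $(P_1,P_2,P_3)=\bar\lambda\,(f_{cc},f_{cu},f_{uu})$. Then
\[
 H_{\lambda\lambda}=-f_c^2/P_1,\qquad H_{\lambda u}=f_u-f_cP_2/P_1,\qquad H_{uu}=P_3-P_2^2/P_1.
\]
So $\pi=1/\sigma>0$ solves $\pi'=2f_u\pi+P_3-(f_c\pi+P_2)^2/P_1$ with $\pi_T=-P_0/(\sU')^2$. Hence
\[
 P_1h^2+2P_2h\eta+P_3\eta^2=\pi'\eta^2-2\pi\eta(f_ch+f_u\eta)+P_1\Big(h+\frac{f_c\pi+P_2}{P_1}\,\eta\Big)^2.
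\]
The last term is nonpositive. By It\^o's formula for $\pi\eta^2$, the expected integral of the other two is at most $\E[\pi_T\eta_T^2]=-P_0\E[h_T^2]$. Thus \eqref{eq:hess} is nonpositive at $\bar c$.

The equation for $\pi$ still has a positive solution when $P_0$ and $P_1$ are increased by a small $\kappa>0$. The same argument then bounds \eqref{eq:hess} at $\bar c$ by $-\kappa\pair{h}{h}$. By Gronwall's inequality in $L^2$, moving from $\bar c$ to $c$ changes \eqref{eq:hess} by $O(\|c-\bar c\|)\pair{h}{h}$. This proves concavity for small $r_0$.

For small $\varepsilon_0$, Lemma \ref{lem:FB} places the plan \eqref{eq:copt} in the open ball. By \eqref{eq:env} its utility is $U$, and \eqref{eq:grad} equals $\pair{D}{h}$. It is therefore a maximizer.
\end{proof}

We next introduce the finite markets on which a cascade will be tested. Choose $r'\le r/(4C)$ and put $J_s:=(\bar\lambda_s-r',\bar\lambda_s+r')$. Take $\varepsilon$ so small that $\|D/\bar D-1\|<\varepsilon$ implies $C\|D-\bar D\|<r'/2$. We may decrease $r'$ and $\varepsilon$ further. A \emph{factor} is a number $x$ with $|x-1|<\varepsilon$. \define{Scenarios} are generated by finitely many uses of three rules.
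\begin{itemize}
\item A terminal price $D_T=x\bar D_T$ is a scenario at $T$.
\item \emph{Mixing.} Given scenarios $\omega_0,\dots,\omega_n$ at $t$, draw one of them at time $t$ with positive probabilities $p_0,\dots,p_n$. The result is a scenario at $t$.
\item \emph{Extension.} Given a scenario at $t$ and a time $s<t$, let $D=x\bar D$ on $[s,t)$, with no information arriving there. The result is a scenario at $s$.
\end{itemize}
For a scenario $\omega$ at $t$, start \eqref{eq:FB} at $(t,\lambda)$, define $c$ by \eqref{eq:copt}, and set
\[
 \Phi^\omega(\lambda):=\E\Big[\lambda U_t-\int_t^TD_sc_s\,ds-D_Tc_T\Big],\qquad u^\omega(\lambda):=\E[U_t].
\]
Both functions are holomorphic for $|\lambda-\bar\lambda_t|<r$. Formula \eqref{eq:grad} on $[t,T]$, applied to $h=\partial_\lambda c$, shows that $\partial_\lambda\Phi^\omega=u^\omega$. Mixing produces $\sum_lp_l\Phi^{\omega_l}$. Multiplying all prices by a constant $d$ near $1$ replaces $\Phi^\omega$ by $S_d\Phi^\omega$, where
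\[
 (S_d\Phi)(\lambda):=d\,\Phi(\lambda/d).
\]

\begin{lem}\label{lem:HJ}
Mix scenarios $\omega_0,\dots,\omega_n$ at $t$ with weights $p$, and extend the mixture to $s\le t$ with factor $x$. The resulting function $\Phi(s,\lambda)$, and the value $\Lambda_t$ of the solution started at $(s,\lambda)$, are analytic in $(s,\lambda,p,x)$ for $s\in[0,t]$ and $\lambda\in J_s$. Moreover,
\begin{equation}\label{eq:HJ}
 \Phi_s+H(s,x\bar D_s,\lambda,\Phi_\lambda)=0,\qquad \Phi(t,\cdot)=\sum_lp_l\Phi^{\omega_l}.
\end{equation}
\end{lem}

\begin{proof}
On $[s,t)$, system \eqref{eq:FB} reduces to Hamilton's equations
\begin{equation}\label{eq:Ham}
 \Lambda'=H_u,\qquad U'=-H_\lambda.
\end{equation}
The solution stays within $r/2$ of the reference. Uniqueness in Lemma \ref{lem:FB} therefore gives $U_{t-}=\sum_lp_lu^{\omega_l}(\Lambda_t)$.

Flow the point $(\ell,\sum_lp_lu^{\omega_l}(\ell))$ back from $t$ to $s$, and call its first coordinate $F(s,\ell,p,x)$. This function is analytic, and $F(s,\Lambda_t,p,x)=\lambda$. Since $\Lambda_t$ is differentiable in $\lambda$, we have $F_\ell\ne0$ there. For nearby parameters, the solution $\ell$ of $F=\lambda$ given by the implicit function theorem yields a solution of \eqref{eq:FB} within distance $R$ of the reference. So $\ell=\Lambda_t$, and analyticity follows.

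Along a solution, the derivative of $\Phi(s,\Lambda_s)$ is $\Lambda'U-\Lambda f+Dc=\Lambda'U-H$. Since $\Phi_\lambda=U$, this gives \eqref{eq:HJ}.
\end{proof}

Let $\bar\Phi(s,\lambda)$ and $\bar u=\bar\Phi_\lambda$ correspond to $D=\bar D$. Differentiating \eqref{eq:HJ} twice in $\lambda$ shows that $\bar u_\lambda(s,\bar\lambda_s)=\sigma_s>0$. We take $r'$ so small that $\bar u_\lambda>0$ on each $J_s$.

We use two facts about analytic functions on a tube $\{(s,\lambda):\lambda\in J_s\}$.
\begin{enumerate}
\item[(F1)] Suppose that $\ell_1(s,\cdot),\dots,\ell_n(s,\cdot)$ are linearly independent for every $s$, and that $\ell(s,\cdot)$ lies in their span for $s$ in an interval. Then it does so for every $s$, with coefficients analytic in $s$. Indeed, the Wronskian in $\lambda$ of $\ell_1,\dots,\ell_n,\ell$ vanishes identically, and the coefficients are given locally by Cramer's rule.
\item[(F2)] Two analytic solutions of an analytic equation $\ell_s=F(s,\lambda,\ell,\ell_\lambda)$ which agree at one time agree at all times, because their Taylor coefficients coincide.
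\end{enumerate}

Let $\cR_t:=\{u^\omega:\omega\text{ is a scenario at }t\}$, and let $m(t)\le\infty$ be the dimension of its affine hull. Since $\cR_t$ contains $\bar u(t,\cdot/d)$ for $d$ near $1$, we have $m(t)\ge1$.

\begin{lem}\label{lem:adversary}
Suppose that $g_{uu}\not\equiv0$, and that a cascade with $N$ backward equations computes the dual on finite probability spaces. Then $m$ is nonincreasing on $(0,T)$ and bounded there by $N$.
\end{lem}

\begin{proof}
\step{Step 1. The initial segment}
Let $(\lambda_t,u_t)(x,u_0)$ solve \eqref{eq:Ham} with price $x\bar D$ and initial value $(1,u_0)$ at time $0$. It is analytic in $t\in[0,T]$ and in $(x,u_0)$ in a connected neighborhood of $(1,\bar U_0)$. For small $\varepsilon$, this neighborhood contains all values used below.

We claim that $\partial_{u_0}\lambda_t\not\equiv0$ as a function of $(x,u_0)$, for all but finitely many $t$. Otherwise it vanishes for all $(t,x,u_0)$ by analyticity. Differentiating \eqref{eq:Ham} then gives $H_{uu}\,\partial_{u_0}u_t=0$, while $\partial_{u_0}u_t\neq0$ because the flow is a diffeomorphism. The map $(t,x,u_0)\mapsto(t,x\bar D_t/\lambda_t,u_t)$ is a local diffeomorphism near $t=0$. Hence $g_{uu}$ vanishes on an open set, contrary to the hypothesis.

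\step{Step 2. A family of markets}
Fix $t\in(0,T)$ outside the exceptional set, and suppose that $m(t)>N$. Choose scenarios $\omega_0,\dots,\omega_{N+1}$ at $t$ whose functions $u^l:=u^{\omega_l}$ are affinely independent. We can take $u^0=\bar u(t,\cdot)$ and $u^1=\bar u(t,\cdot/d)$ with $d\neq1$ close to $1$.

Mix these scenarios with weights $p$, extend to time $0$ with factor $x$, and solve \eqref{eq:FB}. Write $V$, $\Lambda$ and $U_0$ for the dual value, $\Lambda_t$ and the initial utility. They are analytic in $(p,x)$, and
\begin{equation}\label{eq:match}
 \Lambda=\lambda_t(x,U_0),\qquad \sum_lp_lu^l(\Lambda)=u_t(x,U_0).
\end{equation}
Let $E_0:=\{q:\sum_lq_l=0\}$, and let $\partial_q$ be the derivative in $p$ in the direction $q\in E_0$. By \eqref{eq:HJ}, $\partial_q\Phi$ is constant along solutions of \eqref{eq:Ham}. Hence
\begin{equation}\label{eq:dV}
 \partial_qV=\sum_lq_l\Phi^{\omega_l}(\Lambda).
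\end{equation}

Suppose that $\Lambda$ does not depend on $p$, for every $x$. Since $(u^1-u^0)(\Lambda)\ne0$, the second identity in \eqref{eq:match} shows that $\partial_qU_0\ne0$ for $q=(-1,1,0,\dots,0)$. Thus $(x,U_0)$ ranges over an open set. By the first identity, $\partial_{u_0}\lambda_t=0$ on this set, which contradicts Step 1.

We can therefore fix $x$ and an open convex set $O_0$ of weights on which $\Lambda$ is not constant and $\partial_{u_0}\lambda_t(x,U_0)\ne0$. On $O_0$, \eqref{eq:match} gives
\begin{equation}\label{eq:dLambda}
 \partial_q\Lambda=0\quad\Longrightarrow\quad\partial_qU_0=0\quad\Longrightarrow\quad\sum_lq_lu^l(\Lambda)=0.
\end{equation}

\step{Step 3. What the cascade observes}
List the coordinates of $\E[\xi^j_t]$ over all backward blocks, in order, and call these $N$ numbers the \emph{answers}. Suppose that, on some set of weights, the blocks before $j$ do not depend on $p$, either on $[0,t)$ or on any branch $\omega_l$.

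If block $j$ is forward, uniqueness shows that it does not depend on $p$ either. If it is backward, its restriction to each branch solves an equation in which $p$ does not appear. Its answers are then linear functions of $p$ on that set. On $[0,t)$ it solves an ordinary differential equation whose terminal value consists of these answers.

By induction we obtain two statements. On any set of weights where the first $i$ answers are constant, answer $i+1$ is linear in $p$. On any set where all answers are constant, $V$ is constant.

\step{Step 4. The adversary}
For $i=0,\dots,N$ we construct a convex set $O_i\subset O_0$, relatively open in a translate of a subspace $E_i\subset E_0$ with $\dim E_i\ge N+1-i$. On $O_i$, the first $i$ answers will be constant and $\Lambda$ will not be constant.

Suppose that $O_i$ is given and $i<N$. Let $E_{i+1}$ be the kernel in $E_i$ of the linear function giving answer $i+1$, and pick $0\ne q\in E_{i+1}$. If $\Lambda$ were constant on every slice $O_i\cap(p+E_{i+1})$, then \eqref{eq:dLambda} would show that $\sum_lq_lu^l$ vanishes on the nondegenerate interval $\Lambda(O_i)$. It would then vanish identically, contrary to affine independence. So we can take for $O_{i+1}$ a slice on which $\Lambda$ is not constant.

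Finally, $V$ is constant on $O_N$. For $0\ne q\in E_N$, \eqref{eq:dV} shows that $\sum_lq_l\Phi^{\omega_l}$ vanishes on the interval $\Lambda(O_N)$. Differentiating in $\lambda$ gives the same contradiction. Thus $m(t)\le N$.

\step{Step 5. Monotonicity}
Let $s<t$ and $m(s)<\infty$. Mix scenarios at $t$ with affinely independent $u^0,\dots,u^n$, and extend to $s$. For $q\neq0$ with $\sum_lq_l=0$, the function $\ell=\partial_q\Phi_\lambda$ solves
\begin{equation}\label{eq:transport}
 \ell_s+\partial_\lambda(H_u\ell)=0
\end{equation}
and is nonzero at time $t$. By (F2) it is nonzero at time $s$, where it is parallel to the affine hull of $\cR_s$. Hence $m(s)\ge n$, and $m$ is nonincreasing. This also gives the bound at the exceptional times.
\end{proof}

The next lemma constructs cascades. Let $\chi_0,\dots,\chi_n$ be analytic on a tube around the graph of $\bar\lambda$, with $\chi_1(t,\cdot),\dots,\chi_n(t,\cdot)$ linearly independent for each $t$. Let $M_t$ be their span, and put $\cB_t:=\chi_0(t,\cdot)+M_t$. A \emph{section} is an analytic function $\Phi$ with $\Phi(t,\cdot)\in\cB_t$. Call $\cB$ \define{invariant} if $\sH(d,\cdot)\in\cB_T$ for $d$ near $\bar D_T$, and
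\begin{equation}\label{eq:inv}
 \Phi_t+H(t,d,\cdot,\Phi_\lambda)\in M_t
\end{equation}
near $\bar\lambda_t$, for $d$ near $\bar D_t$ and every section with $\Phi_\lambda(t,\bar\lambda_t)$ near $\bar U_t$.

\begin{lem}\label{lem:closing}
If $\cB$ is invariant, a system of $n$ backward equations computes the dual. One further forward equation produces the solution of \eqref{eq:FB}.
\end{lem}

\begin{proof}
Put $\Phi(t,\lambda,z):=\chi_0+\sum_iz_i\chi_i$. Invariance defines analytic functions $G$ and $h$ by
\begin{equation}\label{eq:G}
 \Phi_t+H(t,d,\lambda,\Phi_\lambda)=\sum_iG_i(t,d,z)\chi_i,\qquad \sH(d,\lambda)=\Phi(T,\lambda,h(d)).
\end{equation}
For $t$ near $T$, the solution of $\bar z'=-G(t,\bar D_t,\bar z)$ with $\bar z_T=h(\bar D_T)$ yields a solution of \eqref{eq:HJ}, which is $\bar\Phi$ by (F2). By (F1), $\bar\Phi(t,\cdot)=\Phi(t,\cdot,\bar z_t)$ on all of $[0,T]$ for an analytic $\bar z$, which solves the same equation.

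Cut off $G$ and $h$ away from the reference values. For small $\varepsilon$, Gronwall's inequality shows that
\[
 Z_t=\E_t\Big[h(D_T)+\int_t^TG(s,D_s,Z_s)\,ds\Big]
\]
has a solution within $O(\varepsilon)$ of $\bar z$. Likewise,
\[
 \Lambda'=H_u\big(t,D,\Lambda,\Phi_\lambda(t,\Lambda,Z)\big),\qquad\Lambda_0=1,
\]
has a solution within $O(\varepsilon)$ of $\bar\lambda$. Set $U:=\Phi_\lambda(t,\Lambda,Z)$. Since $\Phi$ is affine in $z$, integration by parts and the $\lambda$-derivative of \eqref{eq:G} show that $U$ has drift $-H_\lambda$. So $(\Lambda,U)$ solves \eqref{eq:FB}.

Similarly, $\Phi(t,\Lambda,Z)-\Lambda U$ has drift $\Lambda H_\lambda-H=Dc$ and terminal value $-D_Tc_T$. Therefore $\Phi(0,1,Z_0)=U_0-\pair{D}{c}=V^D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}]
Clearly (i) implies (ii). We first record an identity. Given an analytic $\phi$ with $\phi_v>0>\phi_{vv}$, define $\hat f$ by \eqref{eq:fhat} and put, locally,
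\[
 \hat g(t,y,v):=\max_c\,(\hat f(t,c,v)-yc),\qquad \Psi(t,\lambda,A):=\max_v\,(\lambda\phi(t,v)-Av).
\]
The maximizer is $v=-\Psi_A$, and it is strictly increasing in $\lambda$. There $\lambda\phi_v=A$, $\Psi_\lambda=\phi$ and $\Psi_t=\lambda\phi_t$. Hence
\begin{equation}\label{eq:Psi}
 \Psi_t+H(t,d,\lambda,\Psi_\lambda)=A\,\hat g(t,d/A,v).
\end{equation}

\step{Step 1. Statement (iii) implies (i)}
In (I), $H_u=\lambda b(t,d/\lambda)$, so the forward equation in \eqref{eq:FB} does not involve $U$. The drift of $\Lambda U+\int_0^\cdot Dc\,dt$ is $H_uU-H=-\Lambda a(t,D/\Lambda)$. This gives \eqref{eq:dualI}.

In (II), let $k(t)$ be the slope of the risk tolerance, and define $\mu$ as in (III). As a function of $\lambda$, $v=-\Psi_A$ satisfies $\vartheta v=-\phi_v/\phi_{vv}$. Thus $\vartheta(\vartheta-k)v=0$, and $v$ is a nonconstant element of $M_t:=\spn\{1,\mu\}$. Put $\bar A_t:=\bar\lambda_t\phi_v(t,\bar v_t)$ and $\cB_t:=\Psi(t,\cdot,\bar A_t)+M_t$. The sections relevant to \eqref{eq:inv} are $\Psi(t,\cdot,A(t))+B(t)$ with $A(t)$ near $\bar A_t$. They satisfy \eqref{eq:inv} by \eqref{eq:Psi}, because $\hat g$ is affine in $v$. Also $\sH(d,\cdot)=\Psi(T,\cdot,d)$. Lemma \ref{lem:closing} applies with $n=2$.

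In (III), put $M_t:=\spn\{1,\mu,\mu^2\}$ and
\begin{equation}\label{eq:Bt}
 \cB_t:=\chi(t,\cdot)+M_t=\{\Phi:(\vartheta+1-k)(\vartheta+1-2k)\Phi_\lambda=\beta\}.
\end{equation}
Both spaces are preserved by $S_d$. Extend $g$ by \eqref{eq:III}. For $\Phi=\chi+z_0+z_1\mu+z_2\mu^2$ and $d=1$, the left side of \eqref{eq:inv} is $Q(t,\mu,z_1+2z_2\mu)$, which lies in $M_t$. Time dependence of the $z_i$ adds an element of $M_t$. The identities
\begin{equation}\label{eq:scaling}
 (S_d\Phi)_t+H(t,d,\cdot,(S_d\Phi)_\lambda)=S_d\big[\Phi_t+H(t,1,\cdot,\Phi_\lambda)\big]
\end{equation}
and $\sH(d,\cdot)=S_d\chi(T,\cdot)$ now give invariance. Lemma \ref{lem:closing} applies with $n=3$.

\medskip
It remains to show that (ii) implies (iii). Suppose that (ii) holds and that $f$ is not developable. By Lemma \ref{lem:adversary}, $m(s)$ equals a finite constant $m$ on some interval $I=(T_1,T)$. For $s\in I$, let $\cA_s$ be the affine hull of $\cR_s$ and let $L_s$ be its direction. Differentiating $u^\omega(\cdot/d)\in\cR_s$ at $d=1$ gives
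\begin{equation}\label{eq:dilation}
 \vartheta\cA_s\subset L_s,\qquad\text{hence}\qquad\vartheta L_s\subset L_s.
\end{equation}

\step{Step 2. The case $m=1$}
For $s\in[0,T]$, define $\phi(s,\cdot)$ parametrically by
\[
 v=\frac{\lambda\bar u(s,\lambda)-\bar\Phi(s,\lambda)}{\bar D_T},\qquad \phi(s,v)=\bar u(s,\lambda).
\]
Since $\bar u_\lambda>0$, the function $\phi$ is analytic, $\phi_v=\bar D_T/\lambda>0$, and $\phi_{vv}<0$. Moreover $\phi(T,\cdot)=\sU$ and $\Psi(s,\cdot,A)=S_{A/\bar D_T}\bar\Phi(s,\cdot)$.

The risk tolerance is $\tau=\vartheta v=\lambda\,\vartheta\bar u/\bar D_T$. For $s\in I$, \eqref{eq:dilation} shows that $\vartheta\bar u$ is a multiple of a power $\lambda^{k-1}$. Then $\tau_v=\vartheta\tau/\vartheta v=k$. So $\tau_{vv}=0$ for $s\in I$, and for all $s$ by analyticity.

Fix $s\in I$, and extend the reference scenario at $s$ to earlier times $s'$ with a factor $x$. For $A$ near $\bar D_T$, the functions $\Psi_\lambda(s',\cdot,A)$ fill a neighborhood of $\bar u(s',\cdot)$ in the line $\cA_{s'}$. So for $s'$ near $s$, the extended scenario has
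\begin{equation}\label{eq:AB}
 \Phi(s',\cdot)=\Psi(s',\cdot,A(s'))+B(s'),\qquad A(s)=\bar D_T.
\end{equation}
Here $A$ and $B$ are differentiable, because $\Psi_{\lambda A}\ne0$. Equations \eqref{eq:HJ} and \eqref{eq:Psi} at $s'=s$ give
\begin{equation}\label{eq:affine}
 \bar D_T\,\hat g(s,x\bar D_s/\bar D_T,v)=A'(s)\,v-B'(s)
\end{equation}
for $v$ in an interval. Since $s\in I$ and $x$ are arbitrary, $\hat g_{vv}$ vanishes on an open set, hence identically. Thus $(f,\sU)$ is in (II).

\step{Step 3. An analytic frame when $m\ge2$}
Take $t\in I$. Mix $m+1$ scenarios at $t$ with affinely independent $u^{\omega_l}$, and extend with factor $1$. Then $u(s,\lambda;p):=\Phi_\lambda$ solves
\begin{equation}\label{eq:cons}
 u_s+\partial_\lambda\big[H(s,\bar D_s,\lambda,u)\big]=0
\end{equation}
on $[0,t]$. By Cauchy's estimate, $u(t,\cdot\,;p)$ is Lipschitz on $|\lambda-\bar\lambda_t|\le r/2$, with a constant that does not depend on $t$ or on the scenarios. The flow of \eqref{eq:Ham} from $t$ to $s\in[t,T]$ is within $O(T-t)$ of the identity in $C^1$. Choose $t$ so close to $T$ that the image of the graph of $u(t,\cdot\,;p)$ is a graph over an interval containing $J_s$. By the method of characteristics, $u$ then extends to an analytic solution of \eqref{eq:cons} for $s\in[0,T]$.

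Fix weights $p^*$. Put $u^*:=u(\cdot,\cdot\,;p^*)$, and let $\ell_1,\dots,\ell_m$ be the derivatives of $u$ at $p^*$ in $m$ independent directions of the simplex. They solve \eqref{eq:transport}, so by (F2) they are linearly independent at every time. For $s\in(T_1,t]$,
\[
 L_s=\spn\{\ell_1(s,\cdot),\dots,\ell_m(s,\cdot)\},\qquad \cA_s=u^*(s,\cdot)+L_s.
\]
From now on, use these formulas to define $L_s$ and $\cA_s$ for all $s\in[0,T]$. By (F1), \eqref{eq:dilation} holds for all $s$, and both $\bar u(s,\cdot)$ and $u(s,\cdot\,;p)$ lie in $\cA_s$.

Write $u=u^*+\sum_iz_i(s,p)\ell_i$. The derivative of $z$ in $p$ is invertible at $p^*$. Hence \eqref{eq:cons} gives, for every $s$ and all $z$ near $0$,
\begin{equation}\label{eq:tangent}
 \partial_su^*+\sum_iz_i\partial_s\ell_i+\partial_\lambda\Big[H\Big(s,\bar D_s,\lambda,u^*+\sum_iz_i\ell_i\Big)\Big]\in L_s.
\end{equation}

\step{Step 4. The dimension count}
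Let $M_s$ be the space of primitives of elements of $L_s$. It has dimension $m+1$. Let $L_s^j$ be the span of the $j$-fold products of elements of $L_s$. Differentiating \eqref{eq:tangent} two and three times in $z$ gives
\begin{equation}\label{eq:products}
 H_{uu}\,L_s^2\subset M_s,\qquad H_{uuu}\,L_s^3\subset M_s,
\end{equation}
where the derivatives of $H$ are evaluated as in \eqref{eq:tangent}.

Choose a basis of $L_s$ with distinct orders of vanishing at a point. Counting the orders of its products shows that $\dim L^j_s\ge j(m-1)+1$. The points $(s,\bar D_s/\lambda,u^*+\sum_iz_i\ell_i)$ cover an open set, so $H_{uu}$ is a nonzero function of $\lambda$ for some $(s,z)$. Thus $2m-1\le m+1$, which gives $m=2$. Now $\dim L_s^3\ge4>\dim M_s$, so $H_{uuu}\equiv0$. Hence $g$ is quadratic in $u$.

Let $k_1-1$ and $k_2-1$ be the complex eigenvalues of $\vartheta$ on $L_s$. The functions $k_1+k_2$ and $k_1k_2$ are real and analytic in $s$. The eigenvalues of $\vartheta$ on $M_s$ are $0,k_1,k_2$. On $L^2_s$ they are $2k_1-2$, $k_1+k_2-2$, $2k_2-2$.

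At any time when $H_{uu}\not\equiv0$, the first inclusion in \eqref{eq:products} is an equality. The Wronskians of $L^2_s$ and $M_s$ in the variable $\log\lambda$ are multiples of powers of $\lambda$, and their ratio is a multiple of $H_{uu}^3$. So $H_{uu}$ is a multiple of a power of $\lambda$, and the two lists of eigenvalues differ by a translation. Comparing the sums of their squared pairwise differences gives
\[
 k_1^2+k_2^2+(k_1-k_2)^2=6(k_1-k_2)^2,\qquad\text{that is,}\qquad 2(k_1+k_2)^2=9k_1k_2.
\]
By analyticity this holds for all $s$. Therefore $\{k_1,k_2\}=\{k,2k\}$, where $k:=(k_1+k_2)/3$ is real and analytic, and $M_s=\spn\{1,\mu,\mu^2\}$.

\step{Step 5. The form of the aggregator}
Since $\vartheta\bar u\in L_s$, the function $\beta:=(\vartheta+1-k)(\vartheta+1-2k)\bar u$ depends only on $s$. As the solution of a linear equation, $\bar\Phi$ extends analytically to all $\lambda>0$. Put $\chi:=S_{1/\bar D_T}\bar\Phi$. It has the two properties required in (III). Define $\cB_s$ by \eqref{eq:Bt}.

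The expression in \eqref{eq:tangent} is a polynomial in $z$, so the inclusion holds for all $z$. Integrating in $\lambda$, we obtain \eqref{eq:inv} with $d=\bar D_s$ for every section of $\cB$. By \eqref{eq:scaling}, it also holds with $d=1$, for $\lambda$ near $\bar\lambda_s/\bar D_s$.

Write the left side of \eqref{eq:III} as $R_0+R_1z+R_2z^2$, where the $R_i$ are functions of $(s,\lambda)$. The sections $\chi+z_1\mu+z_2\mu^2$ give
\[
 R_0+R_1(z_1+2z_2\mu)+R_2(z_1+2z_2\mu)^2\in\spn\{1,\mu,\mu^2\}\qquad\text{for all }z_1,z_2.
\]
Comparing coefficients shows that $R_i$ is a polynomial in $\mu$ of degree at most $2-i$. This is \eqref{eq:III}, so $(f,\sU)$ is in (III).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:one}]
For time-additive utility, $\Lambda=\bar\lambda$ in \eqref{eq:dualI}, so one backward equation suffices. For homothetic utility, $v=-\Psi_A$ is a multiple of $\lambda^{k(t)}$ and $\hat g$ is linear in $v$. By \eqref{eq:Psi}, the family $\Psi(t,\cdot,\bar A_t)+\spn\{\lambda^{k(t)}\}$ is invariant, and Lemma \ref{lem:closing} applies with $n=1$.

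Conversely, suppose that one scalar backward equation computes the dual and that the utility is not time-additive. We use the notation from the proof of Lemma \ref{lem:adversary}. For all but finitely many $t$, the function $\lambda_t(x,u_0)$ is not constant. Otherwise it would equal $\bar\lambda_t$ for all $t$, and $g_u=\bar\lambda'/\bar\lambda$ would depend only on time.

Take such a $t\in(0,T)$. Suppose that $\Phi^{\omega_0},\Phi^{\omega_1},\Phi^{\omega_2}$ are affinely independent, with $\omega_0$ and $\omega_1$ as in Step 2 of that proof. Then $\Lambda$ is not constant in $(p,x)$. If it were, \eqref{eq:match} would again show that $(x,U_0)$ covers an open set, on which $\lambda_t$ is constant.

The solution of the backward equation on each branch depends on neither $p$ nor $x$. So $V$ depends on $p$ only through one fixed linear function. By \eqref{eq:dV}, there is $q\ne0$ with $\sum_lq_l=0$ such that $\sum_lq_l\Phi^{\omega_l}$ vanishes on the range of $\Lambda$. This is a contradiction.

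Thus, for $s$ in some interval, the functions $\Phi^\omega$ of all scenarios at $s$ lie on one line. In particular $m(s)=1$, and Step 2 of the previous proof applies. The line contains $\Psi(s,\cdot,A)$ for $A$ near $\bar D_T$, and its direction $\Psi_A$ is not constant in $\lambda$. Hence $B=0$ in \eqref{eq:AB}. By \eqref{eq:affine}, $\hat g$ is linear in $v$, which means that $\hat f$ is homogeneous of degree one.

Moreover, $v=-\Psi_A$ is a positive function of $\lambda/A$, and the functions $\Psi_A(s,\cdot,A)$ for different $A$ are proportional. So $v$ is a multiple of a power of $\lambda/A$, and $-v\phi_{vv}/\phi_v$ does not depend on $v$. Both conclusions extend to all times by analyticity.
\end{proof}

We turn to Section \ref{sec:incomplete}. Convexity of $a$ and $a(0+)=0$ give
\begin{equation}\label{eq:abounds}
 -C(1+y)\le a(y)\le a(y)-ya'(y)\le0.
\end{equation}
In Class A the same bounds hold for $\sV$. From here on, $C$ is a generic constant independent of $Y$. A backward equation of the form \eqref{eq:sdu}, with a Lipschitz generator and integrable data, has a unique solution of class (D) by Picard iteration.

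\begin{proof}[Proof of Proposition \ref{prop:conj}]
Only plans with $\pair{Y}{c}<\infty$ need to be considered.

\step{Class A}
Concavity gives $0\le yb'(y)\le b(y)-b(0+)$. So $\lambda\mapsto\lambda b(Y_t/\lambda)$ is uniformly Lipschitz, and $\Lambda$ exists with $1/C\le\Lambda\le C$. Let $U$ solve \eqref{eq:sdu} for a plan $c$. By \eqref{eq:fab}, the drift of
\[
 \Lambda U+\int_0^\cdot(\Lambda a(y)+Yc)\,dt
\]
is $\Lambda\,(a(y)+b(y)U+yc-f(c,U))\ge0$. This process is of class (D). Since $\sU(c_T)\le\sV(y_T)+y_Tc_T$, we obtain $U_0\le V^Y+\pair{Y}{c}$.

By \eqref{eq:abounds}, the linear equation in \eqref{eq:cA} has a solution of class (D). It is bounded above by a positive multiple of $\E_t[\sU(c^Y_T)]$, so $U$ and $U_-$ are negative. Hence $c^Y\ge0$, and $\pair{Y}{c^Y}<\infty$ by \eqref{eq:abounds}. The function $y\mapsto a(y)+b(y)U_t+yc^Y_t$ is convex and stationary at $y_t$. Therefore $U$ solves \eqref{eq:sdu} for $c^Y$, and the preceding inequalities are equalities.

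\step{Class B, the equation for $K$}
Let $b\ge-\underline b$ with $\underline b\ge0$, and put $\underline y:=e^{-\underline bT}/L$. For any positive solution of \eqref{eq:K} of class (D), $e^{\alpha\underline bt}K_t$ is a submartingale. Jensen's inequality then gives
\begin{equation}\label{eq:Abound}
 A_t\le e^{\underline bT}\,\E_t[Y_T]\le Y_t/\underline y.
\end{equation}
So $b$ can be replaced by $\tilde b(y):=b(y\vee\underline y)$. Both $\tilde b$ and $y\tilde b'$ are bounded, the latter because $0\le-yb'(y)\le2(b(y/2)-b(y))$.

The modified generator, extended by zero for $K\le0$, is uniformly Lipschitz. Its unique solution satisfies $K_t=\E_t[\exp(-\alpha\int_t^T\tilde b(y_s)\,ds)Y_T^\alpha]$. Thus $K$ and $K_-$ are positive, \eqref{eq:Abound} holds, and $K$ solves \eqref{eq:K}. By \eqref{eq:abounds} and \eqref{eq:Abound},
\begin{equation}\label{eq:Bbound}
 A_t\,|a(y_t)|\le CY_t.
\end{equation}

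\step{Class B, the upper bound}
Let $U=\sU(v)$ solve \eqref{eq:sdu} for a plan $c$. Put
\[
 \tilde K_t:=e^{\alpha\underline bt}K_t,\qquad \tilde W_t:=e^{(\gamma-1)\underline bt}\,v_t^{1-\gamma},\qquad F_n(K,W):=\max_{0\le z\le n}\frac{\gamma zK-z^\gamma W}{\gamma-1}.
\]
The function $F_n$ is convex and $C^1$ on $(0,\infty)^2$, and $0\le F_n\le nK/\alpha$. At $(\tilde K,\tilde W)$, the unconstrained maximizer $z^*$ satisfies $z^*\tilde K=(z^*)^\gamma\tilde W=Av$. Write the constrained maximizer as $\rho_nz^*$. Then $\rho_n\uparrow1$ and $F_n(\tilde K,\tilde W)\uparrow Av$.

By convexity and Riemann sum approximation, increments of $F_n(\tilde K,\tilde W)$ dominate those of $\int\nabla F_n(\tilde K_-,\tilde W_-)\cdot d(\tilde K,\tilde W)$. The drift of this integral is
\[
 (\rho_n-\rho_n^\gamma)\,Av\,(\underline b+b(y))+\rho_n^\gamma A\,\big(b(y)v-\hat f(c,v)\big)\ \ge\ -\rho_n^\gamma\,\big(Aa(y)+Yc\big),
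\]
where we used \eqref{eq:fab}. The process $F_n(\tilde K,\tilde W)$ is of class (D), and its terminal value is at most $Y_Tc_T$. Localizing and taking expectations gives
\[
 F_n(\tilde K_0,\tilde W_0)\le\E\Big[Y_Tc_T+\int_0^T\rho_n^\gamma\,(Aa(y)+Yc)\,dt\Big].
\]
By \eqref{eq:Bbound} and dominated convergence,
\begin{equation}\label{eq:expenditure}
 A_0v_0\le B^Y_0+\pair{Y}{c}.
\end{equation}
Hence $U_0-\pair{Y}{c}\le\sU(v_0)-A_0v_0+B^Y_0\le V^Y$.

\step{Class B, attainment}
In \eqref{eq:cB}, the coefficient of $\zeta$ is bounded. The inhomogeneous term is nonnegative, and it is integrable on almost every path because it is at most $CY/K$. Thus $\zeta$ exists and $\zeta\ge1/C$. As in Class A, $y_t$ attains the infimum in \eqref{eq:fab}, so
\[
 \hat f(c^Y,v)=a(y)-ya'(y)+(b(y)-yb'(y))v.
\]
The process $U:=\sU(v)=\zeta^{1-\gamma}K/(1-\gamma)$ is of class (D), and integration by parts shows that its drift is $-v^{-\gamma}\hat f(c^Y,v)$. This is the sum of a nonnegative term and a term bounded by $C|U|$. By localization and monotone convergence, the drift is integrable and $U$ solves \eqref{eq:sdu}.

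Likewise $Av=\zeta K$ has drift $-Aa(y)-Yc^Y$. The local martingale $Av+\int_0^\cdot(Aa(y)+Yc^Y)\,dt$ is bounded below by an integrable random variable, so it is a supermartingale. Hence $\pair{Y}{c^Y}+B^Y_0\le K_0$. As $U_0=K_0/(1-\gamma)$, we get $U_0-\pair{Y}{c^Y}\ge V^Y$. The upper bound shows that equality holds and that $U^{c^Y}_0=K_0/(1-\gamma)$.
\end{proof}

Below, ``almost everywhere'' refers to the product of the probability with Lebesgue measure plus a unit mass at $T$.

\begin{lem}\label{lem:cont}
In Class A or B, let $Y^n\in\cY$ converge almost everywhere to $Y$, with $\sup_n\pair{Y^n}{1}<\infty$. Then $c^{Y^n}_T\to\infty$ on $\{Y_T=0\}$. If $Y_T>0$, then $Y\in\cY$ and $U_0^{c^{Y^n}}\to U_0^{c^Y}$, and along a subsequence $\liminf_nc^{Y^n}\ge c^Y$ almost everywhere.
\end{lem}

\begin{proof}
The first claim follows from the uniform lower bounds on $\Lambda$ and $\zeta$. Suppose that $Y_T>0$. Fatou's lemma and its conditional version give $Y\in\cY$.

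In Class A, Gronwall's inequality gives $\Lambda^n\to\Lambda$ uniformly on almost every path, so $y^n\to y$ almost everywhere. Since $|a(y)|+|\sV(y)|=o(y)$ at infinity, the sequences $a(y^n)$ and $\sV(y^n_T)$ are uniformly integrable. By \eqref{eq:abounds}, the data of the linear equation \eqref{eq:cA} converge in $L^1$, and its coefficient converges boundedly. The inequalities of Gronwall and Doob give $U^n\to U$ uniformly in probability, which proves the claims. The same argument shows that
\begin{equation}\label{eq:Vcont}
 V^{Y^n}\to V^Y\qquad\text{in Class A}.
\end{equation}

In Class B, $(Y^n_T)^\alpha\to Y_T^\alpha$ in $L^1$ because $\alpha<1$. The modified generator is uniformly Lipschitz in $K$, continuous in $Y$, and bounded by $C|K|$. Hence $K^n\to K$ uniformly in probability, which gives the convergence of the utilities. Along a subsequence, $A^n\to A$ and $y^n\to y$ almost everywhere. Fatou's lemma in the variation of constants formula for \eqref{eq:cB} gives $\liminf_n\zeta^n\ge\zeta$. Since $-b'\ge0$, the last claim follows.
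\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:incomplete}]
In Class B, \eqref{eq:Bbound} gives $\underline w\le CL$. If $w<\underline w$, then \eqref{eq:expenditure} shows that no plan in $\cC(w)$ has finite utility.

Let $w>\underline w$, and let $F^*$ be the infimum in \eqref{eq:nogap}. By Proposition \ref{prop:conj}, $V$ is convex on $\cY$, and $U^c_0\le F^*$ for every $c\in\cC(w)$. In Class A, $V^{yD}\ge-C-wy/2$, since $a$ and $\sV$ are sublinear. In Class B, homogeneity gives
\[
 V^{yD}=\tfrac{\gamma}{1-\gamma}\,y^\alpha K^D_0+yB^D_0\ge-Cy^\alpha-\underline w\,y.
\]
So $F^*$ is finite, and $y_n$ is bounded along any minimizing sequence $(y_n,D^n)$. Put $Y^n:=y_nD^n$.

Every sequence of nonnegative measurable functions on a finite measure space has forward convex combinations which converge almost everywhere in $[0,\infty]$, cf. \cite[Lemma A1.1]{DS}. By convexity of $V$ and of $\cD$, we may therefore assume that $y_n\to y^*$ and that $Y^n\to Y^*$ almost everywhere. Fatou's lemma gives $\pair{Y^*}{1}\le Ly^*$. After discarding finitely many terms, choose $\eta_n\in(0,1)$ with $\eta_n\to0$ and
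\begin{equation}\label{eq:almost}
 V^{Y^n}+wy_n\le F^*+\eta_n^2.
\end{equation}

\step{Feasibility}
Fix $D\in\cD$. Put $\hat Y^n:=Y^n+\eta_nD$ and $\hat c^n:=c^{\hat Y^n}$. The process $\hat Y^n$ is $y_n+\eta_n$ times an element of $\cD$. By Proposition \ref{prop:conj},
\[
 V^{Y^n}\ge U_0^{\hat c^n}-\pair{Y^n}{\hat c^n}=V^{\hat Y^n}+\eta_n\pair{D}{\hat c^n}\ge F^*-w(y_n+\eta_n)+\eta_n\pair{D}{\hat c^n}.
\]
With \eqref{eq:almost}, this gives $\pair{D}{\hat c^n}\le w+\eta_n$. Lemma \ref{lem:cont} and Fatou's lemma show first that $Y^*_T>0$, so that $Y^*\in\cY$ and $y^*>0$. They then show that $\pair{D}{c^{Y^*}}\le w$. Since $D$ is arbitrary, $c^{Y^*}\in\cC(w)$.

\step{Optimality}
Put $\check Y^n:=(1-\eta_n)Y^n$ and $\check c^n:=c^{\check Y^n}$. In the same way,
\[
 V^{Y^n}\ge V^{\check Y^n}-\eta_n\pair{Y^n}{\check c^n}\ge F^*-(1-\eta_n)wy_n-\eta_n\pair{Y^n}{\check c^n},
\]
so that $\pair{Y^n}{\check c^n}\ge wy_n-\eta_n$. Consequently,
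\[
 U_0^{\check c^n}=V^{\check Y^n}+(1-\eta_n)\pair{Y^n}{\check c^n}\ge F^*-\eta_n.
\]
Lemma \ref{lem:cont} gives $U_0^{c^{Y^*}}\ge F^*$. This proves \eqref{eq:nogap} and the optimality of $c^{Y^*}$.

In Class A, \eqref{eq:Vcont} gives $V^{Y^*}+wy^*=F^*=U_0^{c^{Y^*}}$. By Proposition \ref{prop:conj}, $\pair{Y^*}{c^{Y^*}}=wy^*$, and $c^{Y^*}$ maximizes utility among all plans with $\pair{Y^*/y^*}{c}\le w$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abelson(1980)]{Abelson}
H.~Abelson. Lower bounds on information transfer in distributed computations. \emph{J. ACM}, 27:384--392, 1980.

\bibitem[Bensaid et~al.(2026)]{BMZ}
Z.~Bensaid, A.~Matoussi, and T.~Zariphopoulou. Forward recursive aggregator systems and the forward Epstein--Zin recursive paradigm. arXiv:2609.17053, 2026.

\bibitem[Blackorby et~al.(1978)]{BPR}
C.~Blackorby, D.~Primont, and R.~R. Russell. \emph{Duality, Separability, and Functional Structure}. North-Holland, 1978.

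\bibitem[Chau et~al.(2017)]{CCFM}
H.~N. Chau, A.~Cosso, C.~Fontana, and O.~Mostovyi. Optimal investment with intermediate consumption under no unbounded profit with bounded risk. \emph{J. Appl. Probab.}, 54:710--719, 2017.

\bibitem[Cox and Huang(1989)]{CH}
J.~C. Cox and C.-F. Huang. Optimal consumption and portfolio policies when asset prices follow a diffusion process. \emph{J. Econom. Theory}, 49:33--83, 1989.

\bibitem[Cvitani\'c et~al.(2001)]{CSW}
J.~Cvitani\'c, W.~Schachermayer, and H.~Wang. Utility maximization in incomplete markets with random endowment. \emph{Finance Stoch.}, 5:259--272, 2001.

\bibitem[Delbaen and Schachermayer(1994)]{DS}
F.~Delbaen and W.~Schachermayer. A general version of the fundamental theorem of asset pricing. \emph{Math. Ann.}, 300:463--520, 1994.

\bibitem[Duffie and Epstein(1992)]{DE}
D.~Duffie and L.~G. Epstein. Stochastic differential utility. \emph{Econometrica}, 60:353--394, 1992.

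\bibitem[Duffie et~al.(1994)]{DGS}
D.~Duffie, P.-Y. Geoffard, and C.~Skiadas. Efficient and equilibrium allocations with stochastic differential utility. \emph{J. Math. Econom.}, 23:133--146, 1994.

\bibitem[Duffie and Skiadas(1994)]{DSk}
D.~Duffie and C.~Skiadas. Continuous-time security pricing: a utility gradient approach. \emph{J. Math. Econom.}, 23:107--131, 1994.

\bibitem[Dumas et~al.(2000)]{DUW}
B.~Dumas, R.~Uppal, and T.~Wang. Efficient intertemporal allocations with recursive utility. \emph{J. Econom. Theory}, 93:240--259, 2000.

\bibitem[El~Karoui et~al.(2001)]{EPQ}
N.~El~Karoui, S.~Peng, and M.-C. Quenez. A dynamic maximum principle for the optimization of recursive utilities under constraints. \emph{Ann. Appl. Probab.}, 11:664--693, 2001.

\bibitem[Epstein and Zin(1989)]{EZ}
L.~G. Epstein and S.~E. Zin. Substitution, risk aversion, and the temporal behavior of consumption and asset returns: a theoretical framework. \emph{Econometrica}, 57:937--969, 1989.

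\bibitem[Feng et~al.(2024)]{FTZ}
Z.~Feng, D.~Tian, and H.~Zheng. Consumption-investment optimization with Epstein-Zin utility in unbounded non-Markovian markets. arXiv:2407.19995, 2024.

\bibitem[Filipovi\'c and Teichmann(2003)]{FT}
D.~Filipovi\'c and J.~Teichmann. Existence of invariant manifolds for stochastic equations in infinite dimension. \emph{J. Funct. Anal.}, 197:398--432, 2003.

\bibitem[Galaktionov and Svirshchevskii(2007)]{GS}
V.~A. Galaktionov and S.~R. Svirshchevskii. \emph{Exact Solutions and Invariant Subspaces of Nonlinear Partial Differential Equations in Mechanics and Physics}. Chapman \& Hall/CRC, 2007.

\bibitem[Gorman(1961)]{G61}
W.~M. Gorman. On a class of preference fields. \emph{Metroeconomica}, 13:53--56, 1961.

\bibitem[Gorman(1981)]{G81}
W.~M. Gorman. Some Engel curves. In A.~Deaton, editor, \emph{Essays in the Theory and Measurement of Consumer Behaviour}. Cambridge University Press, 1981.

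\bibitem[Howe et~al.(1979)]{HPW}
H.~Howe, R.~A. Pollak, and T.~J. Wales. Theory and time series estimation of the quadratic expenditure system. \emph{Econometrica}, 47:1231--1247, 1979.

\bibitem[Karatzas et~al.(1991)]{KLSX}
I.~Karatzas, J.~P. Lehoczky, S.~E. Shreve, and G.-L. Xu. Martingale and duality methods for utility maximization in an incomplete market. \emph{SIAM J. Control Optim.}, 29:702--730, 1991.

\bibitem[Kramkov and Schachermayer(1999)]{KS}
D.~Kramkov and W.~Schachermayer. The asymptotic elasticity of utility functions and optimal investment in incomplete markets. \emph{Ann. Appl. Probab.}, 9:904--950, 1999.

\bibitem[Luo and Tsitsiklis(1991)]{LT}
Z.-Q. Luo and J.~N. Tsitsiklis. On the communication complexity of solving a polynomial equation. \emph{SIAM J. Comput.}, 20:936--950, 1991.

\bibitem[Matoussi and Xing(2016)]{MX}
A.~Matoussi and H.~Xing. Convex duality for stochastic differential utility. arXiv:1601.03562, 2016. Published as: Convex duality for Epstein--Zin stochastic differential utility. \emph{Math. Finance}, 28:991--1019, 2018.

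\bibitem[Monoyios and Mostovyi(2022)]{MM}
M.~Monoyios and O.~Mostovyi. Stability of the Epstein-Zin problem. arXiv:2208.09895, 2022.

\bibitem[Schroder and Skiadas(1999)]{SS99}
M.~Schroder and C.~Skiadas. Optimal consumption and portfolio selection with stochastic differential utility. \emph{J. Econom. Theory}, 89:68--126, 1999.

\bibitem[Schroder and Skiadas(2003)]{SS03}
M.~Schroder and C.~Skiadas. Optimal lifetime consumption-portfolio strategies under trading constraints and generalized recursive preferences. \emph{Stochastic Process. Appl.}, 108:155--202, 2003.

\bibitem[Schroder and Skiadas(2005)]{SS05}
M.~Schroder and C.~Skiadas. Lifetime consumption-portfolio choice under trading constraints, recursive preferences, and nontradeable income. \emph{Stochastic Process. Appl.}, 115:1--30, 2005.

\bibitem[Wachter and Yogo(2010)]{WY}
J.~A. Wachter and M.~Yogo. Why do household portfolio shares rise in wealth? \emph{Rev. Financ. Stud.}, 23:3929--3965, 2010.

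\end{thebibliography}

\end{document}
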